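\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\midr}{\operatorname{mid}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\fl}{\operatorname{floor}}
\newcommand{\zug}[1]{\langle #1\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{Memory and Regret in Mean-Payoff Bidding Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Richman bidding game, two players move a token on a graph, and an auction in each turn decides who moves. Avni, Henzinger, and Chonev showed that a strongly-connected mean-payoff bidding game has a value $c$ that is independent of the budgets. It was later shown that, for every $\epsilon>0$, a player can get within $\epsilon$ of $c$ by looking only at the current vertex and budget. We study the cost of removing the $\epsilon$. Our results hold in every strongly-connected game that has two cycles of different mean weights, whenever both budgets are positive. First, no finite-memory strategy guarantees $c$, even if it reads its real-valued budget exactly. Second, suppose a strategy guarantees a total weight of at least $cn-R(n)$ after $n$ turns, for all $n$, where $R$ is non-decreasing and $\sqrt n\le R(n)=o(n)$. Then it needs $\Omega\big(n/(R(n)\log^4 n)\big)$ memory states for the first $n$ turns. This is tight up to polylogarithmic factors at every polynomial rate: for $1/2\le\rho<1$, we achieve $R(n)=O(n^\rho\log\log n)$ with $O(n^{1-\rho})$ states. Third, with unrestricted memory one can achieve $R(n)=(1+o(1))\,\sigma\sqrt{2n\ln\ln n}$, for a constant $\sigma>0$ of the game that we characterize, and no smaller constant is possible.
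\end{abstract}

\section{Introduction}
Games on graphs model a controller that must keep working against a hostile environment. A winning strategy is the blueprint of the controller, so once we know who wins, we ask how much memory the winner needs. We ask this for \emph{bidding games} under the \emph{Richman} rule \cite{LLPU96,LLPSU99}. Two players share one unit of money. The right to move the token is auctioned in each turn, and the winning bid is handed to the loser.

Avni, Henzinger, and Chonev \cite{AHC19} introduced bidding games of infinite duration. Their central result concerns \emph{mean-payoff} games, in which the vertices carry weights and the players, Max and Min, compete over the long-run average weight. If the graph is strongly connected, the game has a value $c$ that does not depend on how the money is split. It is the value of the \emph{random-turn} game, in which a fair coin replaces the auction. Their Min strategy guarantees $c$ and their Max strategy guarantees $c-\epsilon$. Both use two unbounded counters.

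Avni, Jecker, and \v{Z}ikeli\'c \cite{AJZ21} removed the counters for $\epsilon$-optimal play. Their strategies are \emph{budget based}: they look only at the vertex and the budget. It is natural to hope that the $\epsilon$ can be removed as well. Random-turn games have optimal positional strategies, and the budget is a real number, whose digits have room for the entire history.

We show that this is impossible, and we measure how much memory is needed. The sum of the weights in the first $n$ turns is the \emph{energy} $E_n$, and Max's \emph{regret} is $cn-E_n$.

\begin{example}\label{ex:two}
Take two vertices with weights $1$ and $-1$, and all four edges. The value is $0$. Suppose Max always bids a small fraction $\theta$ of his budget $B$, and consider $U=E_n+\theta^{-1}\ln B$. Winning a bidding changes $U$ by $1+\theta^{-1}\ln(1-\theta)\approx-\theta/2$. Losing narrowly changes it by $-1+\theta^{-1}\ln(1+\theta)\approx-\theta/2$. Since $B\le1$, the regret after $n$ turns is $O(\theta n+1/\theta)$.

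Thus, for $R\ge\sqrt n$, the choice $\theta\approx1/R$ gives regret $O(R)$ until turn $n$. To avoid linear regret afterwards, Max must lower $\theta$, and he must know when to do so. Counting turns takes $n$ memory states. He can instead count the whole units that $U$ has lost, since its fractional part can be read from the budget. This takes about $n/R$ states.\hfill\qed
\end{example}

Our main result is that $n/R$ is essentially optimal. Call a strongly-connected game \emph{non-degenerate} if it has two cycles of different mean weights; in the remaining strongly-connected games, every play has bounded regret. Consider a non-degenerate game in which both budgets are positive, and a non-decreasing $R$ with $\sqrt n\le R(n)=o(n)$. We show that if a strategy keeps the regret at most $R(n)$ for all $n$, then the number $m(n)$ of memory states that it can reach in $n$ turns satisfies
\[
m(n)\cdot R(n)=\Omega(n/\log^4n)
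\]
(Theorem~\ref{thm:lower}). The strategy reads the budget and the bids with infinite precision at no charge, and it need not be computable or even measurable. For each $\rho\in[1/2,1)$, we give a strategy with regret $O(n^\rho\log\log n)$ and $O(n^{1-\rho})$ states (Theorem~\ref{thm:upper}). For this regret, $(1-\rho)\log_2n\pm O(\log\log n)$ bits of memory are therefore necessary and sufficient. In particular, Max too can guarantee exactly $c$.

The difficulty in the lower bound is that even a budget-based strategy has a continuum of configurations, so there is nothing to count. Min can erase the low digits of the budget by overbidding, but he pays for every erasure. Our proof compares many plays, in each of which Min trades energy for money at a different \emph{price}. Roughly, if Min needs $d^2$ turns to gain one unit, then two things hold. He can cheaply steer the budget to a grid of $R/d$ points, and the configuration reveals his price up to a relative error of $1/d$. A play of length $n$ then contains $n/d^2$ grid configurations. They are distinct, as otherwise Min has a profitable cycle. There are $d$ distinguishable prices, so $m\cdot R/d\gtrsim d\cdot n/d^2$, and $d$ cancels.

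We also study the two ends of the trade-off, again in non-degenerate games with positive budgets. The bound above is silent when the regret is within a polylogarithmic factor of linear. By a different argument, we show that no finite-memory strategy, of either player, guarantees $c$ at all (Theorem~\ref{thm:finite}). So unbounded memory, as in the optimal Min strategy of \cite{AHC19}, is unavoidable. When memory is unrestricted, we show that the achievable regret is governed by the Kolmogorov--Erd\H{o}s integral test, with a variance $\sigma^2$ that is defined by a second random-turn game (Theorem~\ref{thm:lil}).

\paragraph*{Earlier results on strategies in bidding games}
Besides \cite{AHC19,AJZ21}, strategies for mean-payoff games were constructed under poorman and taxman bidding \cite{AHI18,AHZ19} and under discrete bidding \cite{AS25}. Almagor, Avni, and Ewaied \cite{AAE26} recently analyzed how the $\epsilon$-optimal strategies of \cite{AHC19,AJZ21} behave in self-play. The Richman-bidding strategies for Max in \cite{AHC19,AJZ21} have regret $\epsilon n+O_\epsilon(1)$. We know of no earlier sublinear regret bound, and no earlier memory lower bound, for these games. We build on the potentials and strengths of \cite{AHC19} and on the idea, also from there, of matching changes in energy with changes in budget. Our upper bound runs the proportional bidding of \cite{AJZ21} in phases.

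\paragraph*{Further related work}
Memory that grows with time has been studied for the Big Match \cite{HIK16}, and memory--regret trade-offs have been studied for prediction \cite{MF04,SWXZ22}. In those models a strategy has no free real-valued register. A second optimality equation for the variance of a controlled Markov chain goes back to Mandl \cite{Man71}; Lemma~\ref{lem:pot} is a two-player counterpart. Section~\ref{sec:lil} draws on game-theoretic probability \cite{SV01}. Its mixture of exponential bets is Ville's method, in the form used by Sasai, Miyabe, and Takemura \cite{SMT19}, and its lower bound uses their integral test for martingales. The memory bounds do not depend on that section.

\section{Preliminaries}

\paragraph{Bidding for moving}
A game is $\G=\zug{V,N,w}$, where $V$ is a finite set of vertices, $N(v)\neq\emptyset$ is the set of successors of $v$, and $w:V\to\mathbb Q$. Let $W=\max_v|w(v)|$. All graphs are strongly connected. We write $B$ for Max's budget, so Min's is $1-B$. The initial vertex is arbitrary, and the initial value of $B$ is $r\in(0,1)$. In each turn, both players name a successor and a bid that they can afford. The higher bidder pays the other, and the token moves to the successor he named. Ties go to a fixed player, and it does not matter which one.

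\paragraph{Strategies and memory}
Strategies are deterministic. A Max strategy with memory set $M$ has an initial memory state. It chooses its bid and successor as a function of the \emph{configuration} $\kappa=\zug{v,B,q}\in V\times[0,1]\times M$. It updates $q$ as a function of $\kappa$ and of Min's action. These functions are arbitrary. We denote by $m(n)$ the number of memory states that occur within the first $n$ turns of some play consistent with the strategy. Budget-based strategies are those with $|M|=1$.

\paragraph{Payoff and regret}
The \emph{energy} of a path $v_0,\dots,v_n$ is $E_n=\sum_{i<n}w(v_i)$, and the \emph{payoff} of an infinite path is $\liminf_n E_n/n$. Let $c$ be the value of $\G$. A Max strategy has \emph{regret at most $R$} if every play consistent with it satisfies $E_n\ge cn-R(n)$ for all $n$.

\paragraph{Random-turn games}
In $\RT(\G)$, a fair coin selects the mover in each turn. Its mean-payoff value is rational and equals $c$ \cite{AHC19}. For $f:V\to\mathbb R$, let $\midr f(v)$ and $\rad f(v)$ be the midpoint and the half-length of the smallest interval containing $f(N(v))$. We use the standard fact that if $h+c'=w+\midr h$ for a function $h$ and a constant $c'$, then $c'=c$. Indeed, by moving to a successor that maximizes $h$, Max makes $E_n+h(v_n)-c'n$ a submartingale with bounded increments, and dually for Min.

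From now on, \emph{$\G$ is non-degenerate and $c=0$}; the latter is arranged by subtracting $c$ from all weights. We state results for Max. The results for Min follow by negating the weights.

\paragraph{The configuration graph}
Fix a Max strategy. Its \emph{configuration graph} consists of the configurations with $B<1$. It has an edge from $\kappa$ to $\kappa'$ if some legal action of Min leads from $\kappa$ to $\kappa'$. Suppose that at $\zug{v,B,q}$ Max bids $b$ and names $a$. Min has the following two options, among others.
\begin{itemize}
\item He can \emph{yield}, by bidding $0$ and naming $a$. The token moves to $a$ and the budget becomes $B-b$.
\item For any $u\in N(v)$ and $B'\in(B+b,1)$, he can \emph{raise to $B'$}, by bidding $B'-B$ and naming $u$. The token moves to $u$ and the budget becomes $B'$.
\end{itemize}
If a closed path of negative energy is reachable in this graph, then Min can repeat it forever, and $E_n/n$ tends to a negative limit.

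\section{Potentials and Probes}

\subsection{A second potential}
The strategies of \cite{AHC19} rely on a \emph{potential} $h$, which solves $h=w+\midr h$, and on the \emph{strengths} $s=\rad h$. We also need to know how fast the squares of the strengths accumulate. Intuitively, we consider a second random-turn game, in which the players use only moves that are optimal for $h$, and Max tries to minimize the average of $s^2$. The restricted graph need not be strongly connected. The next lemma chooses $h$ so that this game nevertheless has a single value $\sigma^2$.

\begin{lemma}\label{lem:pot}
There are $h,g:V\to\mathbb R$, a number $\sigma>0$, and successors $v^+,v^-\in N(v)$ for each $v$, such that, with $s=\rad h$,
\[
h(v)=w(v)+\tfrac12\big(h(v^+)+h(v^-)\big),\qquad
g(v)+\sigma^2=s(v)^2+\tfrac12\big(g(v^+)+g(v^-)\big).
\]
Here $v^+$ minimizes $g$ on the set $N^+(v)$ of successors that maximize $h$, and $v^-$ maximizes $g$ on the set $N^-(v)$ of successors that minimize $h$.
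\end{lemma}
\begin{proof}
For $\epsilon\in(0,1/2)$, the continuous map $f\mapsto w-\min\{\epsilon(\rad f)^2,1\}+(1-\epsilon^2)\midr f$ sends the cube $\|f\|_\infty\le(W+1)/\epsilon^2$ into itself. By Brouwer's theorem it has a fixed point $f_\epsilon$ there. Let $h_\epsilon=f_\epsilon-\max f_\epsilon$ and $c_\epsilon=\epsilon^2\max f_\epsilon$. Then $|c_\epsilon|\le W+1$ and
\begin{equation}\label{eq:eps}
h_\epsilon+c_\epsilon=w-\min\{\epsilon(\rad h_\epsilon)^2,1\}+(1-\epsilon^2)\midr h_\epsilon .
\end{equation}
Since $h_\epsilon\le0$, we have $(1-\epsilon^2)\midr h_\epsilon(v)\le h_\epsilon(u)/4$ for every $u\in N(v)$. Hence $h_\epsilon(u)\ge4h_\epsilon(v)-8(W+1)$. As $h_\epsilon$ vanishes somewhere and the graph is strongly connected, $h_\epsilon$ is bounded uniformly in $\epsilon$. Let $\epsilon\to0$ along a sequence on which $h_\epsilon\to h$ and $c_\epsilon\to c'$. Then $h+c'=w+\midr h$, so $c'=0$.

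Define $Pf(v)=\frac12\big(\min_{N^+(v)}f+\max_{N^-(v)}f\big)$ and $g_\epsilon=(h-h_\epsilon)/\epsilon$. For small $\epsilon$, the maximum of $h_\epsilon$ on $N(v)$ is attained in $N^+(v)$ and its minimum in $N^-(v)$. So $\midr h_\epsilon=\midr h-\epsilon Pg_\epsilon$. Subtracting \eqref{eq:eps} from $h=w+\midr h$ and dividing by $\epsilon$ gives
\[
g_\epsilon-c_\epsilon/\epsilon-Pg_\epsilon=s^2+o(1).
\]
The map $(f,\gamma)\mapsto f+\gamma-Pf$ is linear on each of finitely many polyhedral cones that cover $\mathbb R^V\times\mathbb R$, so its image is closed. Thus $g+\gamma-Pg=s^2$ for some $g$ and $\gamma$.

It remains to show that $\gamma>0$, for then we take $\sigma=\sqrt\gamma$. Let $v$ minimize $g$ on $V$. Then $\gamma=s(v)^2+(Pg(v)-g(v))$ is a sum of two non-negative terms. Suppose both vanish. Then $N^-(v)=N(v)$, and every successor of $v$ also minimizes $g$. By strong connectivity the same reasoning applies to all vertices, so $s\equiv0$. Then $w(v)=h(v)-h(u)$ on every edge, and all cycles have weight $0$. This contradicts non-degeneracy.
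\end{proof}

Fix these objects. In Example~\ref{ex:two}, we can take $h=w$, $g=0$, and $\sigma=1$. For $u\in N(v)$ and $\lambda\ge0$, define
\[
\xi(v,u)=w(v)+h(u)-h(v),\qquad
\zeta(v,u)=\sigma^2+g(v)-g(u)-\xi(v,u)^2,\qquad
D_\lambda=\xi+\lambda\zeta .
\]
We have $|\xi(v,u)|\le s(v)$ and $\xi(v,v^\pm)=\pm s(v)$. The sum of $\xi$ along a path is $E_n+h(v_n)-h(v_0)$.

\begin{lemma}\label{lem:key}
There is $\lambda_0>0$ such that for all $\lambda\in[0,\lambda_0]$, $v\in V$, and $u\in N(v)$,
\[
D_\lambda(v,v^-)\le D_\lambda(v,u)\le D_\lambda(v,v^+)=-D_\lambda(v,v^-).
\]
\end{lemma}
\begin{proof}
The equality follows from the two equations of Lemma~\ref{lem:pot}. If $u\in N^+(v)$, the second inequality holds because $\xi(v,u)=\xi(v,v^+)$ and $g(u)\ge g(v^+)$. Otherwise $\xi(v,u)<\xi(v,v^+)$, and it holds for all small $\lambda$. The first inequality is dual.
\end{proof}

\subsection{Probing a strategy}
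Fix a Max strategy. Intuitively, in a \emph{probe}, Min values a unit of energy at a price $p$, and he adds a small bet that the energy will stay close to where it started. Max must either let the energy move or lose the bet.

\begin{lemma}\label{lem:probe}
There are constants $C,d_*\ge1$, depending only on $\G$, for which the following holds. Let $p>0$, $d\ge d_*$, and $0<\lambda\le p/(8d)$, and let $J\subseteq(-d,d)$ be an interval containing $0$. Let $\kappa$ be a configuration whose budget $B$ satisfies $B-pe+\lambda e^2+Cp<1$ for all $e$ within distance $W$ of $J$. Then there is a finite path from $\kappa$ that ends when its energy first leaves $J$, and each of whose prefixes satisfies
\begin{equation}\label{eq:probe}
\Delta B+pe\le\lambda(e^2-\sigma^2t)+Cp .
\end{equation}
Here $t$, $e$, and $\Delta B$ are the length, the energy, and the change in budget of the prefix.
\end{lemma}
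\begin{proof}
Suppose the path so far leads from vertex $v_0$ to vertex $v$ and has energy $e\in J$. Let $y=e+h(v)-h(v_0)$ and $\mu=p-2\lambda y$. For $d_*$ large we have $|y|\le2d$, so $\mu\ge p/2$ and $\lambda/\mu\le1/(4d)\le\lambda_0$. For $u\in N(v)$, let
\[
\Gamma(u)=\mu D_{\lambda/\mu}(v,u)=p\,\xi(v,u)+\lambda\Big(\sigma^2+g(v)-g(u)+y^2-\big(y+\xi(v,u)\big)^2\Big).
\]
Suppose Max bids $b$ and names $a$. If $b\ge\Gamma(a)$, Min yields. Otherwise Lemma~\ref{lem:key} gives $b<\Gamma(a)\le-\Gamma(v^-)$, and Min bids $-\Gamma(v^-)$ and moves to $v^-$. In both cases the budget changes by at most $-\Gamma(u)$, where $u$ is the new vertex.

The new value of $y$ is $y+\xi(v,u)$, so these bounds telescope. A prefix of length $t$ that ends in $v_t$ satisfies
\[
\Delta B+py\le\lambda\big(y^2-\sigma^2t+g(v_t)-g(v_0)\big).
\]
Since $y=e+O(1)$, $|e|\le d+W$, and $\lambda d\le p$, this implies \eqref{eq:probe}. By \eqref{eq:probe} and the assumption on $\kappa$, each prescribed action leaves Max with a budget below $1$, so Min can afford it. The path is finite because budgets are non-negative and the right side of \eqref{eq:probe} tends to $-\infty$ with $t$.
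\end{proof}

\begin{lemma}\label{lem:drop}
Let $\kappa$ have budget $B$, and let $0<\eta<1-B$. For every $L>0$, some path from $\kappa$ has energy at most $-L$ and ends with a budget below $B+\eta$.
\end{lemma}
\begin{proof}
Choose $p>0$ with $p\,(2L+2W+C)<\eta$. Choose $d\ge\max\{d_*,L+W\}$ with $\frac34pd>1+Cp$. Let $\lambda=p/(8d)$ and $J=(-L,d)$. For $e$ within distance $W$ of $J$ we have $\lambda e^2\le p|e|/4$, so $-pe+\lambda e^2+Cp<\eta$. Thus Lemma~\ref{lem:probe} applies, and the probe has $\Delta B<\eta$. It cannot end with $e\ge d$, since that would give $\Delta B\le-\frac34pd+Cp<-1$.
\end{proof}

In particular, $\G$ has a cycle of negative weight.

\section{Memory in Mean-Payoff Bidding Games}
This section contains our main results. We first rule out finite memory. We then prove the trade-off, and finally match it with a strategy.

\subsection{Finite memory does not suffice}

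\begin{theorem}\label{thm:finite}
Consider a non-degenerate strongly-connected game with value $0$ and an initial budget $r\in(0,1)$. Every finite-memory Max strategy is consistent with a play in which $E_n/n$ tends to a negative limit.
\end{theorem}

Since the limit exists, the dual statement rules out optimal finite-memory Min strategies too, even though the $\liminf$ in the payoff favors Min.

\begin{proof}
Let $\fl(\kappa)$ be the infimum of the budgets of the configurations reachable from $\kappa$, including $\kappa$. Intuitively, this is money that Max will never spend. Floors do not decrease along paths. Since Min may yield, Max's bid at a configuration $\kappa$ with budget $B$ is at most $B-\fl(\kappa)$. Call $\kappa$ \emph{frozen} if $\fl(\kappa)=B$. At a frozen configuration, Max bids $0$.

\medskip\noindent{\bf Claim:} If $\fl(\kappa)<B^*<1$, then some path of negative energy leads from $\kappa$ to a configuration with budget exactly $B^*$.

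\smallskip
Let $F=\fl(\kappa)$ and $\eta=(B^*-F)/4$. Min first reaches a budget below $F+\eta$. Using Lemma~\ref{lem:drop}, he then brings the total energy below $-W$, with a budget below $F+2\eta$. The floor is still at least $F$, so Max now bids less than $2\eta$. Hence Min can raise to $B^*$, which proves the claim.

\medskip
We distinguish two cases. Suppose first that for some $B^*\in(r,1)$, no reachable configuration with budget $B^*$ is frozen. By the claim, a configuration with budget $B^*$ is reachable, and from each such configuration a path of negative energy leads to another. There are finitely many of them, so a closed path of negative energy is reachable, and we are done.

Suppose now that every $B\in(r,1)$ is the budget of a reachable frozen configuration. Since $M$ is finite, for each $B$ there is a positive integer $j(B)$ such that every configuration with budget $B$ is frozen or has a floor below $B-1/j(B)$. Some value $j$ is taken by uncountably many $B$ in a single interval of length $1/j$. An uncountable set of reals contains an infinite increasing sequence, so we find such budgets $B_1<B_2<\cdots$.

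Min reaches a frozen configuration with budget $B_1$. Max bids $0$, and Min raises to $B_2$. The new floor is at least $B_1\ge B_2-1/j$, so the new configuration is frozen as well. Min raises to $B_3$, and so on. He wins all remaining biddings, and he uses them to reach a negative cycle of $\G$ and follow it forever.
\end{proof}

\subsection{A lower bound on memory times regret}

\begin{theorem}\label{thm:lower}
Consider a non-degenerate strongly-connected game and an initial budget $r\in(0,1)$. Let $R$ be non-decreasing with $\sqrt n\le R(n)=o(n)$. Every Max strategy with regret at most $R$ satisfies, for all sufficiently large $n$,
\[
m(n)\cdot R(n)=\Omega\big(n/\log^4n\big),
\]
where the constant depends only on the game and on $r$.
\end{theorem}

Fix such a strategy. Since $R(n)=o(n)$, no closed path of negative energy is reachable in its configuration graph. Fix a large $n$ with $m(n)$ finite, and write $R=R(n)$ and $\ell=\log_2n$.

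\medskip\noindent{\bf Prices and costs.}
We measure money in units of $\delta=(1-r)/(4R)$ and write $x=B/\delta$. For large $n$ we have $1/\delta\le n$. For a \emph{price} $p\in[1,2]$, the \emph{$p$-cost} of a path with energy $e$ is $\Delta x+pe$. Costs add under concatenation, and no reachable closed path has a negative cost. Call a configuration \emph{safe} if $x\le1/\delta-R$.

\begin{lemma}\label{lem:safe}
A path of length at most $n$ from the initial configuration has $p$-cost at least $-1/\delta-2R$. If its $p$-cost is at most $R$, then it ends in a safe configuration.
\end{lemma}
\begin{proof}
The path has energy at least $-R$, and $\Delta x\ge-1/\delta$. This gives the first statement. For the second, $\Delta x\le R+2R$, and $r/\delta+3R=1/\delta-R$.
\end{proof}

\noindent{\bf Scales and stability.}
Let $C_1=4(W+1)$ and $K=3C_1\ell^2$. For $i\ge0$, define a distance and a time by
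\[
d_i=2^{i+2}K,\qquad T_i=\frac{2Kd_i^2}{\sigma^2\ell}=\Theta(\ell d_i^2).
\]
Let $k$ be the largest index with $d_k\le\sqrt n/4$. For large $n$ we have $1\le k\le\ell$ and $T_k\ge n$.

\begin{definition}
({\bf Stable and aligned configurations}) A configuration is \emph{$(p,i)$-stable} if every path from it of length at most $T_i$ has $p$-cost greater than $-K$. It is \emph{$i$-aligned} if $x$ is a positive integer multiple of $d_i/4$.
\end{definition}

\begin{lemma}\label{lem:move}
Let $i\le k$, and let $\kappa$ be safe and $(p,i)$-stable. There is a path from $\kappa$ of length at most $T_i$ whose energy has absolute value at least $d_i$. Each of its prefixes has $p$-cost at most $3\ell$ and ends with $x<1/\delta-1$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:probe} with price $p\delta$, $d=d_i$, $J=(-d_i,d_i)$, and $\lambda=\delta\ell/d_i^2$. The condition on $\lambda$ holds since $d_i\ge8\ell$. For $|e|\le d_i+W$, we have
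\[
-pe+\ell e^2/d_i^2+Cp\le2d_i+O(\ell)<R-1,
\]
because $d_i\le\sqrt n/4\le R/4$. As $\kappa$ is safe, the lemma applies and $x$ stays below $1/\delta-1$. By \eqref{eq:probe}, a prefix of length $t$ has $p$-cost at most $3\ell-\sigma^2\ell t/d_i^2=3\ell-2Kt/T_i$. For $t=\lfloor T_i\rfloor$ this is at most $-K$. By stability, the probe ends before that turn.
\end{proof}

The next lemma says that a stable configuration reveals the price.

\begin{lemma}\label{lem:price}
Let $i\le k$ and let $\kappa$ be safe. The prices $p\in[1,2]$ for which $\kappa$ is $(p,i)$-stable form an interval, possibly empty, of length at most $4K/d_i$.
\end{lemma}
\begin{proof}
The cost of a path is affine in $p$, so these prices form an interval. Let $p<p'$ belong to it, and apply Lemma~\ref{lem:move} with the price $(p+p')/2$. For one of the prices $p$ and $p'$, the resulting path costs at most $3\ell-(p'-p)d_i/2$. By stability this exceeds $-K$. Since $3\ell\le K$, we get $p'-p\le4K/d_i$.
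\end{proof}

We now show that from a stable configuration, Min can erase the low digits of the budget at a cost much smaller than the spacing of the grid.

\begin{lemma}\label{lem:align}
Let $i\le k$, and let $\kappa$ be safe and $(p,i)$-stable. Some path of length at most $2T_i$ and $p$-cost at most $C_1\ell$ leads from $\kappa$ to an $(i+1)$-aligned configuration.
\end{lemma}
\begin{proof}
Take the path of Lemma~\ref{lem:move}. Its cost lies in $(-K,3\ell]$, so $|\Delta x|\ge d_i-K>d_i/2$. Hence there is a multiple $z$ of $d_i/2=d_{i+1}/4$ such that $z-1$ lies strictly between the first and the last value of $x$. Note that $0<z<1/\delta$. The path has two prefixes whose lengths differ by one: a prefix $\pi_{\rm lo}$ that ends with $x\le z-1$, and a prefix $\pi_{\rm hi}$ that ends with $x>z-1$.

Min follows $\pi_{\rm lo}$ and continues as follows. If Max bids less than $z-x$ units, Min raises to $z$ and stops. Otherwise he yields, which at least doubles $z-x$. Since $1\le z-x\le n$ until he stops, he yields at most $\ell$ times. The length of the path is thus at most $T_i+\ell+1\le2T_i$.

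Compare this path with $\pi_{\rm hi}$. Its final value of $x$ is larger by at most $1$, and its energy is larger by at most $(\ell+2)W$. So its cost is at most $3\ell+1+2(\ell+2)W\le C_1\ell$.
\end{proof}

\noindent{\bf One play for each price.}
Let $\mathcal A$ be the set of pairs $(\kappa,i)$ such that $1\le i\le k$, and $\kappa$ is safe, $i$-aligned, and reachable within $n$ turns. Let $\mathcal A_p$ consist of the pairs in $\mathcal A$ for which $\kappa$ is $(p,i)$-stable.

\begin{lemma}\label{lem:play}
For every $p\in[1,2]$, we have $n\le O(R\ell^3)+12\sum_{(\kappa,i)\in\mathcal A_p}T_i$, where the constant does not depend on $p$.
\end{lemma}
\begin{proof}
We build a path from the initial configuration in \emph{stages}, each made of \emph{segments}. A stage starts at the current configuration, called $\kappa_0$, with $i=0$. At $\kappa_i$ we proceed as follows.
\begin{enumerate}
\item If $\kappa_i$ is not $(p,i)$-stable, append a segment of length at most $T_i$ and cost at most $-K$. This completes the stage.
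\item If $\kappa_i$ is $(p,i)$-stable and $i<k$, append the path of Lemma~\ref{lem:align}. Call its end $\kappa_{i+1}$, and continue the stage from there.
\item If $\kappa_i$ is $(p,i)$-stable and $i=k$, halt.
\end{enumerate}
We also halt as soon as an appended segment takes the total length above $n$.

Within a stage, each of the at most $\ell$ segments of type~2 costs at most $C_1\ell$. So any collection of them costs at most $K/3$, and a complete stage costs at most $-2K/3$. Whenever we examine some $\kappa_i$, the path so far therefore has length at most $n$ and cost at most $K/3\le R$. By Lemma~\ref{lem:safe}, $\kappa_i$ is safe, so the construction is well defined.

If we halt by rule~3, then $(\kappa_k,k)\in\mathcal A_p$, and we are done because $T_k\ge n$. Otherwise the lengths of the stages add up to more than $n$. A stage whose last segment starts at $\kappa_i$ has length at most $2(T_0+\dots+T_i)\le3T_i$. Call the stage \emph{short} if $i\le1$ and \emph{long} otherwise.

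All stages but the last are complete and end by turn $n$. By Lemma~\ref{lem:safe}, there are $O(R/K)=O(R/\ell^2)$ stages. A short stage has length $O(\ell^5)$, so the short stages have total length $O(R\ell^3)$.

A long stage has length at most $3T_i=12T_{i-1}$, and $(\kappa_{i-1},i-1)\in\mathcal A_p$. We charge the stage to this pair. No pair is charged twice. Indeed, the part of the path between two charged configurations consists of the remainder of one stage, some complete stages, and some segments of type~2 of another stage. Its cost is at most $K/3-K+K/3<0$, so it is not a closed path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each $i$, the set $\mathcal A$ contains at most $|V|\cdot m(n)\cdot4/(\delta d_i)=O(m(n)R/d_i)$ pairs $(\kappa,i)$. Integrate the inequality of Lemma~\ref{lem:play} over $p\in[1,2]$ and apply Lemma~\ref{lem:price}. This gives
\[
n\le O(R\ell^3)+\sum_{i=1}^kO\Big(\frac{m(n)R}{d_i}\cdot\ell d_i^2\cdot\frac{\ell^2}{d_i}\Big)=O\big(m(n)\,R\,\ell^4\big).\qedhere
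\]
\end{proof}

\subsection{A matching Max strategy}
We turn Example~\ref{ex:two} into a strategy for general games.

\begin{theorem}\label{thm:upper}
Consider a non-degenerate strongly-connected game and $\rho\in[1/2,1)$. With any positive budget, Max has a strategy with regret $O(n^\rho\log\log n)$ and $m(n)=O(n^{1-\rho})$.
\end{theorem}
\begin{proof}
Scale the weights so that they are integers. Max plays in phases $j=1,2,\dots$, with parameters
\[
F_j=\frac r{j+1},\qquad\theta_j=\frac{2^{-\rho j}}{2(1+\max_vs(v))^2},\qquad H_j=\big\lceil2^{(1-\rho)j}\big\rceil+1 .
\]
In phase $j$, at a vertex $v$, he bids $\theta_js(v)(B-F_j)$ and names $v^+$. Since $\theta_js(v)\le1/2$, his budget stays above $F_j$. In particular, phase $j$ starts with $B-F_j\ge r/(j(j+1))$.

Let $U=E+h(v)+\theta_j^{-1}\ln(B-F_j)$, where $E$ is the current energy. If Max wins a bidding, then $E+h(v)$ grows by $s(v)$ and $B-F_j$ is multiplied by $1-\theta_js(v)$. If he loses, then $E+h(v)$ falls by at most $s(v)$ and $B-F_j$ is multiplied by at least $1+\theta_js(v)$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, in each turn $U$ falls by at most $\theta_js(v)^2\le2^{-\rho j}$.

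The memory holds $j$ and a \emph{debt}, which is the largest value of $\lfloor U\rfloor$ so far in the phase minus its current value. As $E$ is an integer, the change in $\lfloor U\rfloor$ is determined by $j$ and by the old and new vertex and budget. So the debt can be updated without knowing $E$. It grows by at most $1$ in a turn. When it reaches $H_j$, phase $j+1$ starts with debt $0$.

After $t$ turns of phase $j$, the debt is less than $1+t2^{-\rho j}$. So the phase lasts more than $2^j$ turns, and only phases $j\le\log_2n+1$ occur within $n$ turns. Phase $j$ uses $H_j$ memory states, hence $m(n)=O(n^{1-\rho})$.

Throughout phase $j$, the value of $U$ is at most $H_j+1$ below its value at the start of the phase, and $\ln(B-F_j)\le0$. The energy lost in any initial part of the phase is therefore at most
\[
H_j+O(1)+\theta_j^{-1}\ln\big(j(j+1)/r\big)=O\big(2^{\rho j}\log(j+1)\big),
\]
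where we used $\rho\ge1/2$. Summing over $j\le\log_2n+1$ bounds the regret.
\end{proof}

\section{Regret with Unrestricted Memory}\label{sec:lil}
We now find where the trade-off ends. A \emph{gauge} is a continuous non-decreasing function $\varphi:[1,\infty)\to[1,\infty)$ with $\varphi(t)=O(\log t)$ as $t\to\infty$. Let
\[
I(\varphi)=\int_1^\infty\varphi(t)\,e^{-\varphi(t)^2/2}\,\frac{dt}t .
\]
The integrand is non-increasing, so the integral and the corresponding series converge together.

\begin{theorem}\label{thm:lil}
Consider a non-degenerate strongly-connected game with value $0$, let $\sigma$ be as in Lemma~\ref{lem:pot}, and let $\varphi$ be a gauge.
\begin{enumerate}
\item If $I(\varphi)<\infty$, then with any positive budget, Max has a strategy with regret at most $\sigma\sqrt n\,\varphi(n)+O(1)$.
\item If $I(\varphi)=\infty$, then with any positive budget, Min can force $E_n<-\sigma\sqrt n\,\varphi(n)$ for infinitely many $n$.
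\end{enumerate}
\end{theorem}

For example, regret $\sigma\sqrt{n(2\ln\ln n+\alpha\ln\ln\ln n)}+O(1)$ is achievable if and only if $\alpha>3$. The theorem also shows that $\sigma$ is determined by the game. Both parts use the following form of the bidding argument of \cite{LLPU96}.

\begin{lemma}\label{lem:richman}
Let $\Psi$ be a non-negative function on finite paths, and fix $v^*\in N(v)$ for each $v$. Suppose that $\Psi(\pi v^*)+\Psi(\pi u)\le2\Psi(\pi)$ whenever $\pi$ ends in $v$ and $u\in N(v)$. Then a player whose budget is at least $\Psi$ can play so that his budget minus $\Psi$ never decreases.
\end{lemma}
\begin{proof}
He bids $\Psi(\pi)-\Psi(\pi v^*)$ and names $v^*$. The bid is at most $\Psi(\pi)$, and taking $u=v^*$ shows that it is non-negative. If he wins, the difference is unchanged. If he loses and the token moves to $u$, he receives at least his bid, which is at least $\Psi(\pi u)-\Psi(\pi)$.
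\end{proof}

\subsection{A Max strategy when the integral converges}
\begin{proof}[Proof of Theorem~\ref{thm:lil}, part 1]
Let $a_k=\varphi(k)e^{-\varphi(k)^2/2}/k$. Since $e^{-\varphi(k)^2/2}\ln k\le\sum_{i\le k}a_i=O(1)$, we have $\varphi(k)\ge\sqrt{\ln\ln k}$ for large $k$. Replacing $\varphi(k)$ by $\min\{\varphi(k),2\sqrt{\ln\ln k}\}$ for large $k$ keeps the series convergent and strengthens the claim. So we also assume $\varphi(k)\le2\sqrt{\ln\ln k}$ for large $k$.

For $0<\theta\le\theta_0=\min\{1,2\lambda_0\}$ and a path $\pi=v_0,\dots,v_n$, let
\[
\Psi_\theta(\pi)=\exp\Big(-\theta\big(E_n+h(v_n)\big)+\tfrac{\theta^2}2\big(g(v_n)-\sigma^2n\big)-C_2\theta^3n\Big).
\]
By Taylor expansion,
\[
\Psi_\theta(\pi u)/\Psi_\theta(\pi)=e^{-C_2\theta^3}\big(1-\theta D_{\theta/2}(v_n,u)+O(\theta^3)\big),
\]
where the error term does not depend on $C_2$. By Lemma~\ref{lem:key}, for a large constant $C_2$, every $\Psi_\theta$ satisfies the condition of Lemma~\ref{lem:richman} with $v^*=v^+$.

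Let $\theta_k=\varphi(k)/(\sigma\sqrt k)$. Suppose $n$ is large and $E_n\le-\sigma\sqrt n\,\varphi(n)$. Consider the integers $k$ with $n-n/\varphi(n)\le k\le n$, of which there are at least $n/\varphi(n)$. Each satisfies $k\ge n/2$, $\varphi(n)/3\le\varphi(k)\le\varphi(n)$, $\theta_k^3n=O(1)$, and $\sqrt{n/k}-1\le1/\varphi(n)$. Hence
\[
a_k\Psi_{\theta_k}(\pi)\ge\Omega(1)\cdot\frac{\varphi(k)}k\exp\Big(-\frac{\varphi(k)^2}2\big(\sqrt{n/k}-1\big)^2\Big)=\Omega\Big(\frac{\varphi(n)}n\Big).
\]
Thus $\sum_{n/2\le k\le n}a_k\Psi_{\theta_k}(\pi)\ge\beta$, for a constant $\beta>0$.

Let $\Psi=(2/\beta)\sum_{k\ge k_0}a_k\Psi_{\theta_k}$. Choose $k_0$ so large that $\theta_k\le\theta_0$ for $k\ge k_0$, that the estimate above holds for $n\ge2k_0$, and that the initial value of $\Psi$ is at most Max's budget. By Lemma~\ref{lem:richman}, Max can keep $\Psi$ at most his budget, and so at most $1$. But $E_n\le-\sigma\sqrt n\,\varphi(n)$ with $n\ge2k_0$ would give $\Psi\ge2$. In the earlier turns, the regret is at most $2k_0W$.
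\end{proof}

\subsection{A Min strategy when the integral diverges}
We use the following special case of \cite[Theorem~1.1]{SMT19}.

\begin{theorem}[\cite{SMT19}]\label{thm:smt}
Let $S_n$ be a martingale that starts at $0$ and has bounded increments, and let $Q_n$ be the sum of the squares of its increments. If $\psi$ is a gauge with $I(\psi)=\infty$, then almost surely on the event $Q_n\to\infty$, we have $S_n\ge\sqrt{Q_n}\,\psi(Q_n)$ infinitely often.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lil}, part 2]
Fix a history of length $n_0$. Say that Min \emph{succeeds} if $E_n<-\sigma\sqrt n\,\varphi(n)$ for some $n>n_0$. We first continue the history in $\RT(\G)$. Min always moves to $v^-$, and Max follows an arbitrary deterministic strategy. We claim that Min succeeds almost surely.

Let $\epsilon_i=1$ if Max moves in turn $i$, and $\epsilon_i=-1$ otherwise. With all sums over $n_0\le i<n$, define
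\[
S_n=\sum\epsilon_is(v_i),\quad Q_n=\sum s(v_i)^2,\quad Z_n=\sum\epsilon_i\zeta(v_i,v_i^+),\quad A_n=S_n-\sum\xi(v_i,v_{i+1}).
\]
Then $A_n\ge0$ and $E_n=S_n-A_n+O(1)$. Intuitively, $A_n$ is what Max loses by moving outside $N^+$. By Lemma~\ref{lem:key}, $D_{\lambda_0}(v_i,v_{i+1})\le\epsilon_iD_{\lambda_0}(v_i,v_i^+)$. Summing gives $\sum\zeta(v_i,v_{i+1})\le Z_n+A_n/\lambda_0$. Since $\xi(v,u)^2\le s(v)^2$, we obtain
\[
Q_n\ge\sigma^2n-Z_n-A_n/\lambda_0-O(1).
\]
Both $S_n$ and $Z_n$ are martingales with bounded increments. By Azuma's inequality and the Borel--Cantelli lemma, almost surely $|S_n|,|Z_n|\le n^{0.6}$ for all large $n$.

If $A_n\ge n^{2/3}$ infinitely often, Min succeeds. Otherwise $Q_n\ge\sigma^2n-O(n^{2/3})$. Let $\chi=\varphi+1/\varphi$ and $\psi(t)=\chi(\max\{1,2t/\sigma^2\})$. Then $\psi$ is a gauge, and $I(\psi)=\infty$ because $\varphi^2\le\chi^2\le\varphi^2+3$. By Theorem~\ref{thm:smt}, almost surely in this case there are infinitely many $n$ with
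\[
-S_n\ge\sqrt{Q_n}\,\psi(Q_n)\ge\sigma\sqrt n\,\big(1-O(n^{-1/3})\big)\big(\varphi(n)+1/\varphi(n)\big).
\]
As $\varphi(n)=O(\log n)$, the right side exceeds $\sigma\sqrt n\,\varphi(n)$ by an amount that tends to infinity. This proves the claim.

We return to the bidding game. Let $\eta>0$. Max's deterministic strategies in $\RT(\G)$ form a compact space. The probability of success by turn $T$ is continuous on this space and increases to $1$ with $T$. By Dini's theorem, for some $T$ it exceeds $1-\eta$ against all strategies.

Let $\Psi(\pi)$ be the largest probability with which Max, continuing from $\pi$, prevents success by turn $T$. It starts below $\eta$ and satisfies the condition of Lemma~\ref{lem:richman} with $v^*=v^-$. So, using only a portion $\eta$ of his budget, Min keeps this portion strictly above $\Psi$, and hence keeps $\Psi<1$. At turn $T$ we have $\Psi\in\{0,1\}$, so he has succeeded. Min divides his budget into infinitely many positive portions, and he uses one for each success.
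\end{proof}

\section{Discussion and Future Directions}
A strongly-connected mean-payoff bidding game and its random-turn game have the same value \cite{AHC19}. We showed that in non-degenerate games the connection extends to the fluctuations around the value, which obey the classical integral test. It does not extend to the complexity of strategies. Positional strategies are optimal in the random-turn game, while in the bidding game no finite memory suffices, and regret $n^{\rho}$ with $1/2<\rho<1$ costs $n^{1-\rho+o(1)}$ memory states.

We leave open the polylogarithmic gap between Theorems~\ref{thm:lower} and~\ref{thm:upper}. The gap matters most when the regret is almost linear: we do not know the slowest growth of $m(n)$ that allows regret $o(n)$. It would also be interesting to find the trade-off for randomized strategies whose regret is measured in expectation, and for the mixed strategies that are needed under all-pay bidding \cite{AJZ21}.

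\end{document}
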